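# Restarted and Recycled Priorconditioned Projection Methods Can Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-promoting reconstructions are commonly computed from a sequence of iteratively reweighted least squares problems. The priorconditioned generalized Krylov subspace (PS-GKS) method of Lindbloom, Pasha, Glaubitz, and Marzouk solves this sequence with a single basis, stored in a variable whose meaning changes with the weights. We ask whether its restarted and recycled variants converge, and we show that they need not. For every memory size and every sparsity-promoting weight function, there is an open set of problems on which the iterates approach a periodic orbit and return almost to zero once per period. This happens from the zero initial guess and the recommended initial subspace. It includes strictly convex problems, with the regularization parameter either fixed or selected by the discrepancy principle. Adding one vector to the projected problem restores convergence.

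**Key words.** priorconditioning, generalized Krylov subspace, restarting, recycling, majorization minimization, nonconvergence

## 1. Introduction

Many imaging tasks require estimating $x\in\mathbb R^N$ from data
$$b=Ax+e,\tag{1.1}$$
where $A\in\mathbb R^{M\times N}$ is ill-conditioned and $e$ is noise. If $\Psi x$ is expected to be sparse for some $\Psi\in\mathbb R^{K\times N}$, a standard approach is the iteratively reweighted least squares (IRLS) scheme
$$x_\ell=\operatorname*{arg\,min}_x\left\{\|Ax-b\|^2+\mu_\ell\|W_\ell\Psi x\|^2\right\},\qquad \ell=1,2,\dots,\tag{1.2}$$
where the diagonal matrix $W_\ell$ is computed from $x_{\ell-1}$. All vector norms are Euclidean.

Generalized Krylov subspace (GKS) methods [7, 8, 9] restrict (1.2) to a subspace that grows by one residual per step. Restarting [1] and recycling [13] keep its dimension bounded. The early convergence proofs relied on unlimited growth of the subspace, but Pasha, de Sturler, and Kilmer [14] recently proved convergence of a limited-memory variant. Related guarantees hold for majorize-minimize subspace methods [4]. These methods, like the restarted flexible methods of [12], keep the current iterate in the next search set.

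Lindbloom, Pasha, Glaubitz, and Marzouk [11] combined GKS with priorconditioning [2]. Their PS-GKS method stores its basis in the variable $z=W_\ell\Psi x$. They bound the spectrum of a single priorconditioned problem and report that PS-GKS and its restarted and recycled variants clearly improve on earlier GKS methods. However, they give no convergence theorem, and the results above do not apply: after a weight update, a stored vector $z$ represents a different $x$. Can a basis of bounded size safely be carried from one priorconditioner to the next? To our knowledge, this question has not been studied.

### Our contribution

1. We show that the answer is no, however large the memory is (Theorem 4.1). The method cycles on an open set of problems, so the failure survives small perturbations of $A$ and $b$. The result covers the deterministic weights, the fixed-rate Bayesian weights, and the initialization, compression, and parameter selection rules of [11].
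2. We show that spectral clustering does not prevent the failure. In our examples, the number of eigenvalue clusters has a bound independent of the maximal basis size. Without compression, the oscillation can last until the basis spans all but two dimensions (Corollary 4.2).
3. We confirm the cause by showing that one additional vector restores convergence (Theorem 5.1). This part follows the usual majorization argument.

As in the counterexamples of Powell [15] and of Greenbaum, Pták, and Strakoš [5], we prescribe a trajectory first and then construct a problem that produces it. The main additional work is to show that nearby trajectories stay close forever, although the retained subspace can drift at every compression.

### Outline

Section 2 describes the weights, and Section 3 recalls PS-GKS. Section 4 presents the nonconvergence result and Section 5 the modified method. Section 6 concludes. The two theorems are proved in Appendices A and B.

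## 2. Weights for deterministic and Bayesian inverse problems

Let $W_\ell=\operatorname{diag}(w(\Psi x_{\ell-1}))$, where scalar functions act componentwise. We call $w:\mathbb R\to(0,\infty)$ *sparsity-promoting* if it is smooth, even, and strictly decreasing on $[0,\infty)$, and if
$$\phi(t)=2\int_0^t u\,w(u)^2\,du$$
is unbounded. The associated penalty is $\mathcal R(x)=\sum_k\phi([\Psi x]_k)$. Since $\phi(\sqrt{\cdot})$ is concave,
$$\mathcal R(x)-\mathcal R(x_\ell)\le\|W_{\ell+1}\Psi x\|^2-\|W_{\ell+1}\Psi x_\ell\|^2.\tag{2.1}$$

The majorization minimization (MM) weights $w(t)=(t^2+\varepsilon^2)^{(p-2)/4}$, with $0<p<2$ and $\varepsilon>0$, are sparsity-promoting. They satisfy $\phi''>0$ when $p\ge1$.

The same definition covers the weights of the iterative alternating sequential (IAS) algorithm [3] for a fixed generalized gamma hyper-prior with parameters $(r,\beta,\vartheta)$. Put $\eta=r\beta-3/2$ and assume $r\eta>0$. Then $w=\xi^{-1/2}$, where $\xi\ge(\eta/r)^{1/r}$ solves $\xi(r\xi^r-\eta)=t^2/(2\vartheta)$. The left side has positive derivative on this range, and $\xi=O(t^2)$ for large $t$.

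## 3. Background

### 3.1. Projected IRLS with priorconditioning

Assume $\ker A\cap\ker\Psi=\{0\}$, and let the columns of $Z$ be an orthonormal basis of $\ker\Psi$. The standard form transformation [6] uses
$$E=I-Z(AZ)^\dagger A,\qquad x_{\ker}=Z(AZ)^\dagger b,\qquad \bar b=b-Ax_{\ker},$$
together with $\Psi_\ell=W_\ell\Psi$ and $\bar A_\ell=AE\Psi_\ell^\dagger$. Given a subspace $\mathcal V_\ell\subset\mathbb R^K$, step $\ell$ of PS-GKS [11, §4.3] computes
$$
\begin{aligned}
z_\ell&=\operatorname*{arg\,min}_{z\in\mathcal V_\ell}\left\{\|\bar A_\ell z-\bar b\|^2+\mu_\ell\|z\|^2\right\},\\
x_\ell&=x_{\ker}+E\Psi_\ell^\dagger z_\ell,\\
r_\ell&=\bar A_\ell^T(\bar A_\ell z_\ell-\bar b)+\mu_\ell z_\ell.
\end{aligned}\tag{3.1}
$$
It then sets $\mathcal V_{\ell+1}=\mathcal V_\ell+\operatorname{span}\{r_\ell\}$. Note that $r_\ell\perp\mathcal V_\ell$. For $x_0=0$, the recommended initial subspace is the Krylov subspace
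$$\mathcal V_1=\mathcal K_h(\bar A_1^T\bar A_1,\bar A_1^T\bar b)\tag{3.2}$$
of small dimension $h$. We work in exact arithmetic.

### 3.2. Regularization parameter selection

Fix $\delta>0$ and $0<\mu_{\min}\le\mu_{\max}$. The discrepancy $\|Ax_\ell-b\|$ is continuous in $\mu_\ell$, and it is strictly increasing unless $z_\ell=0$. The safeguarded discrepancy principle selects $\mu_\ell\in[\mu_{\min},\mu_{\max}]$ with $\|Ax_\ell-b\|=\delta$. If the discrepancy is too large on the whole interval, it selects $\mu_{\min}$. If it is too small, it selects $\mu_{\max}$. A fixed parameter is the case $\mu_{\min}=\mu_{\max}$.

Define
$$\mathcal J_\mu(x)=\frac{\|Ax-b\|^2-\delta^2}{\mu}+\mathcal R(x),\qquad \mathcal J=\max_{\mu_{\min}\le\mu\le\mu_{\max}}\mathcal J_\mu .$$
The rule ensures that $\mathcal J(x_\ell)=\mathcal J_{\mu_\ell}(x_\ell)$. We call $x$ *stationary* if $\mathcal J_\mu(x)=\mathcal J(x)$ and $\nabla\mathcal J_\mu(x)=0$ for some admissible $\mu$. If $\phi''>0$, then $\mathcal J$ is strictly convex and its minimizer is the only stationary point.

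### 3.3. Restarting and recycling

Fix $1\le D_{\min}<D_{\max}$ and put $q=D_{\min}-1$. When $\dim\mathcal V_\ell=D_{\max}$, the truncated SVD rule of [11, §4.5] retains $z_\ell$ and a subspace $\mathcal T_\ell$. This subspace is spanned by the Ritz vectors of $\bar A_\ell^T\bar A_\ell$ in $\mathcal V_\ell$ for the $q$ largest Ritz values. We take restarting to mean $D_{\min}=1$.

The residual of a compression step can be appended or dropped, and we treat both conventions:

- **(a)** $\mathcal V_{\ell+1}=\mathcal T_\ell+\operatorname{span}\{z_\ell,r_\ell\}$, with cycle length $m=D_{\max}-D_{\min}$.
- **(b)** $\mathcal V_{\ell+1}=\mathcal T_\ell+\operatorname{span}\{z_\ell\}$, with cycle length $m=D_{\max}-D_{\min}+1$.

Convention (a) results from inserting the compression into the algorithm of [11]. Convention (b) corresponds to the basis sizes listed there, which start at $D_{\min}$. Accordingly, we assume $h\ge D_{\min}$ under (b).

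## 4. Analysis of restarting and recycling

### 4.1. Nonconvergence

**Theorem 4.1.** *Let $w$ be sparsity-promoting, let the parameters be as in Section 3, and let $1\le h<D_{\max}$. Put $n=2m$ and $L=\max\{h,D_{\min}\}$. Let $M>N\ge2n+L-1$, let $\Psi\in\mathbb R^{N\times N}$ be invertible, and let $0<\gamma<1$.*

*Then there is a nonempty open set of pairs $(A,b)\in\mathbb R^{M\times N}\times\mathbb R^M$ on which restarted or recycled PS-GKS, started from $x_0=0$ and (3.2), has the following properties.*

1. *It never breaks down. Its iterates converge to a periodic orbit of minimal period $n$, and no point of this orbit is stationary.*
2. *Every stationary point $x_*$ is nonzero, and $\|x_{jn}\|\le\gamma\|x_*\|$ for all $j\ge1$.*
3. *If $\mu_{\min}<\mu_{\max}$, then $\|Ax_\ell-b\|=\delta$ whenever $n$ does not divide $\ell$.*
4. *For each $\ell$, the spectrum of $\bar A_\ell^T\bar A_\ell+\mu_\ell I$ lies in at most $L+4$ intervals of the form $[\alpha,(1+\gamma)\alpha]$.*

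*Proof.* See Appendix A. ∎

Any $N\ge5D_{\max}$ is admissible. In particular, the theorem applies to smoothed $\ell_1$ regularization and to one-dimensional total variation with a Dirichlet boundary condition. These problems are strictly convex, yet the relative error returns to at least $1-\gamma$ infinitely often. For restarting with $h=5$, every priorconditioned matrix has at most nine eigenvalue clusters, whatever the value of $D_{\max}$.

Without compression, each nonzero residual enlarges the subspace, so PS-GKS eventually takes exact IRLS steps. This can require nearly the whole space.

**Corollary 4.2.** *Let $w$, $\Psi$, and $\gamma$ be as in Theorem 4.1, with $M>N\ge h+3$. On a nonempty open set of problems, PS-GKS without compression satisfies $\|x_\ell\|\le\gamma\|x_*\|$ for every stationary point $x_*$ and every even $\ell\le N-h-1$.*

*Proof.* Apply Theorem 4.1 with convention (a), $D_{\max}=N-2$, and $D_{\min}=N-3$. Then $n=2$, and the first compression follows the computation of $x_{N-h-1}$. ∎

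### 4.2. How the cycle arises

We outline the mechanism informally. Write $y_\ell=\Psi x_\ell$. At step $\ell+1$, the stored vector $z_\ell$ no longer represents $y_\ell$. It represents
$$\tilde y_\ell=W_{\ell+1}^{-1}W_\ell\,y_\ell .\tag{4.1}$$
The iterate can therefore change direction even if $z_\ell$ does not.

In our examples, the direction of $z_\ell$ is almost constant, and reweighting alone moves the iterate through linearly independent directions $f_1,\dots,f_n$. The forward operator is moderate on the first $n-1$ directions and very large on the last. At step $n$, the search space contains no good approximation of the previous iterate, and the projected solution is almost zero. The weights then return to nearly their initial values, and the sequence repeats. Meanwhile, the residuals point into mutually orthogonal invariant subspaces, and appending them has almost no effect.

**Remark 4.3 (Hidden momentum).** For MM weights in the limit $\varepsilon\to0$, the nonzero components of (4.1) satisfy
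$$\log|\tilde y_\ell|=\log|y_\ell|+\left(1-\tfrac p2\right)\left(\log|y_\ell|-\log|y_{\ell-1}|\right).$$
Keeping the basis thus introduces an extrapolation with momentum $1-p/2$. Attracting cycles on strongly convex problems are known for the heavy ball method [10]. Here they persist despite exact minimization over a subspace of any prescribed size.

## 5. Proposed modification

The vector that represents $x_\ell$ under the new weights is
$$\hat z_\ell=\Psi_{\ell+1}x_\ell .$$
We add it to the projected problem at step $\ell+1$ and otherwise manage the stored basis as in Section 3. Since $\bar A_{\ell+1}\hat z_\ell=Ax_\ell-Ax_{\ker}$ is already known, this requires no further product with $A$ or with a pseudoinverse.

**Theorem 5.1.** *Let $w$ be sparsity-promoting, and let $\Psi$ be any matrix with $\ker A\cap\ker\Psi=\{0\}$. Suppose that $\hat z_\ell\in\mathcal V_{\ell+1}$ for all $\ell\ge1$, and that $r_\ell\in\mathcal V_{\ell+1}$ for at least one of any two consecutive indices $\ell$. Then $\mathcal J(x_\ell)$ is nonincreasing for $\ell\ge1$, the iterates (3.1) are bounded, and every accumulation point is stationary. If $\phi''>0$, the iterates converge R-linearly to the minimizer of $\mathcal J$.*

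*Proof.* See Appendix B. ∎

Both conventions of Section 3.3 satisfy the assumption on the residuals.

## 6. Conclusion and outlook

Restarted and recycled PS-GKS can cycle on an open set of strictly convex problems, for any memory size. The cause is that reweighting removes the current iterate from the search space, and restoring this vector guarantees convergence.

Our examples are severely ill-conditioned, and they do not contradict the good performance reported in [11]. We have not determined the smallest condition number at which cycling occurs. Our counterexamples also do not cover redundant transforms such as the two-dimensional gradient, or a variant that substitutes $\hat z_\ell$ for $z_\ell$ only at compression steps.

## Appendix A. Proof of Theorem 4.1

We construct problems that depend on a small parameter $\tau$. In suitable coordinates, the iteration extends smoothly to $\tau=0$, where its orbit is explicit. We then show that the orbit for small $\tau>0$ stays nearby for all time.

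### A.1. The problems

Call the case $\mu_{\min}<\mu_{\max}$ *adaptive*. Fix $\mu\in[\mu_{\min},\mu_{\max}]$, taking an interior point in the adaptive case. Put $d=w(0)/w$, $\lambda=\mu w(0)^2$, and
$$H=\frac{\Psi^{-T}A^TA\Psi^{-1}}{\lambda},\qquad c=\frac{\Psi^{-T}A^Tb}{\lambda},\qquad \kappa=\frac{\|b\|^2-\delta^2}{\lambda}.$$
Let $y_\ell=\Psi x_\ell$, $\Gamma_\ell=\operatorname{diag}(d(y_{\ell-1}))$, and $\nu_\ell=\mu_\ell/\mu$. After dividing $z_\ell$ by $w(0)$ and $r_\ell$ by $\mu w(0)$, the step (3.1) is characterized by
$$z_\ell\in\mathcal V_\ell,\qquad y_\ell=\Gamma_\ell z_\ell,\qquad r_\ell=\nu_\ell z_\ell+\Gamma_\ell(Hy_\ell-c)\perp\mathcal V_\ell.\tag{A.1}$$
Moreover, $\bar A_\ell^T\bar A_\ell=\mu\Gamma_\ell H\Gamma_\ell$, $\mathcal V_1=\mathcal K_h(H,c)$, and
$$\lambda^{-1}\left(\|Ax-b\|^2-\delta^2\right)=y^THy-2c^Ty+\kappa.\tag{A.2}$$

**Lemma A.1.** *For $s\in(0,\infty)^n$, define $f_0=0$ and $f_k=\operatorname{diag}(d(f_{k-1}))\,s$. There are arbitrarily small $s$ for which $f_1,\dots,f_n$ are linearly independent.*

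*Proof.* Consider the scalar functions $F_0=0$ and $F_k(t)=t\,d(F_{k-1}(t))$. Since $d$ is smooth and strictly increasing on $[0,\infty)$, induction gives
$$0<F_{k+1}(t)-F_k(t)\le C_k\,t\,\bigl(F_k(t)-F_{k-1}(t)\bigr),\qquad 0<t\le1.$$
Each difference is positive and of smaller order than its predecessor as $t\to0$. Hence $F_1,\dots,F_n$ are linearly independent on every interval $(0,t_0)$. Choose $n$ points in this interval at which their evaluation matrix is nonsingular. ∎

**The first $n$ coordinates.** Note that $f_1=s$. The numbers $\sigma_k=s^Tf_k/\|s\|^2$ are at least $1$ and tend to $1$ as $s\to0$. Set $\bar\nu_k=\frac52-\frac32\sigma_k$ in the adaptive case and $\bar\nu_k=1$ otherwise.

Fix $s$ as in Lemma A.1, so small that $2\lambda\|s\|^2<\delta^2$ and all $\sigma_k\le2$. In the adaptive case, also require $\mu_{\min}<\mu\bar\nu_k<\mu_{\max}$ for all $k$. By linear independence, we can choose $a_0\in\mathbb R^n$ such that
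$$H_0=\frac{ss^T}{2\|s\|^2}+a_0a_0^T\qquad\text{satisfies}\qquad f_k^TH_0f_k=\left(\tfrac32\sigma_k-\bar\nu_k\right)\|s\|^2 .$$
Indeed, the required value of $2(a_0^Tf_k)^2/\|s\|^2$ is $(\sigma_k-1)(5-\sigma_k)$ or $(\sigma_k-1)(2-\sigma_k)$, and both are nonnegative. Also choose $a_1$ with $a_1^Tf_k=0$ for $k<n$ and $a_1^Tf_n=1$.

**The remaining coordinates.** Identify $\mathbb R^{N-n}$ with $\mathcal Y=\{0\}\times\mathbb R^{N-n}$. The *phase* of step $\ell$ is the $k\in\{1,\dots,n\}$ congruent to $\ell$ modulo $n$. Choose integers $q_k$ and mutually orthogonal coordinate subspaces $\mathcal B_1,\dots,\mathcal B_n\subset\mathcal Y$, called *blocks*, as follows.

- If $h\ge D_{\min}$, take $q_1=q$ and $\dim\mathcal B_1=h$. For $k>1$, take $q_k=0$ and $\dim\mathcal B_k=1$.
- If $h<D_{\min}$, let $q_k$ be the number of steps $\ell\le D_{\min}-h$ of phase $k$, increased by $h-1$ when $k=1$. Take $\dim\mathcal B_k=q_k+1$.

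In both cases $\sum_k q_k=q$, and the blocks use $n+L-1\le N-n$ coordinates.

Let $\Lambda$ be the diagonal operator on $\mathcal Y$ with entries $1,2,\dots,\dim\mathcal B_k$ on $\mathcal B_k$ and $1$ on any unused coordinate. When applied to vectors in $\mathbb R^N$, it is extended by zero. Let $g_k$ be the vector of ones in $\mathcal B_k$, and let $\mathcal E_k\subset\mathcal B_k$ be spanned by the eigenvectors for its $q_k$ largest eigenvalues. Put $\mathcal S_*=\bigoplus_k\mathcal E_k$, and let $\hat g_k\ne0$ be the component of $g_k$ orthogonal to $\mathcal E_k$. Subscripts of these objects are read modulo $n$.

By construction, the following property holds.

**(P)** The space $\mathcal S_*$ is $\Lambda$-invariant. The spaces $\mathcal S_*,\operatorname{span}\{\hat g_1\},\dots,\operatorname{span}\{\hat g_n\}$ are mutually orthogonal and mutually $\Lambda$-orthogonal. Each $\theta_k=\hat g_k^T\Lambda\hat g_k/\|\hat g_k\|^2$ is smaller than every eigenvalue of $\Lambda$ on $\mathcal S_*$.

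**The open set.** Define $C:\mathbb R^n\to\mathcal Y$ by $Cf_k=g_k$. Put $v_*=(s,0)$ and
$$H_\tau=\begin{pmatrix}H_0+\tau^{-1}a_1a_1^T+\tau^2(I+C^T\Lambda^{-1}C)&\tau^{-2}C^T\\[2pt] \tau^{-2}C&\tau^{-6}\Lambda\end{pmatrix}.$$
Let $\Omega_\tau$ be the set of all $(A,b)$ for which
$$(H,c,\kappa)=\left(H_\tau,\ \tfrac32v_*,\ \tfrac52\|s\|^2\right)+\tau^5\,\Xi,\qquad\|\Xi\|<1,\tag{A.3}$$
in any fixed norm on triples. This set is open.

To see that it is nonempty, take $\Xi=0$. The Schur complement of the lower right block of $H_\tau$ is $H_0+\tau^{-1}a_1a_1^T+\tau^2I$. It is positive definite and dominates $ss^T/(2\|s\|^2)$. Hence
$$c^TH^{-1}c\le\tfrac92\|s\|^2<\kappa+\delta^2/\lambda .$$
The matrix $\lambda\begin{pmatrix}H&c\\c^T&\kappa+\delta^2/\lambda\end{pmatrix}$ is therefore positive definite. Since $M>N$, it is the Gram matrix of $[A\Psi^{-1}\ \ b]$ for some $(A,b)$.

We prove the theorem on $\Omega_\tau$ for sufficiently small $\tau$. All estimates are uniform in $\Xi$.

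### A.2. One step

Let $\Pi=v_*^\perp$. Before a step $\ell$ of phase $k$, we describe the method by a *state* $X=(\omega,\zeta,\mathcal U)$, where $\zeta\in\Pi$, $\mathcal U\subset\Pi$, and
$$y_{\ell-1}=(f_{k-1},0)+\tau\omega,\qquad \mathcal V_\ell=\operatorname{span}\{v_*+\tau^4\zeta\}\oplus\mathcal U .$$
We regard $\mathcal U$ as a point of a Grassmannian. In this subsection, $O(\tau^j)$ means $\tau^j$ times a function that is smooth in all its arguments, including at $\tau=0$.

**Lemma A.2.** *Near any state with $\mathcal U\subset\mathcal Y$, and for small $\tau>0$, step $\ell$ produces*
$$z_\ell=t(v_*+\tau^4\chi),\qquad r_\ell=t\tau^{-2}\rho,\qquad y_\ell=(f_{\ell\bmod n},0)+\tau\omega^+,$$
*where $\chi\in\zeta+\mathcal U$, and $\chi,\rho,\omega^+$ are smooth in $(\tau,\Xi,X)$ up to $\tau=0$. At $\tau=0$,*
$$\rho=g_k+\Lambda\chi\perp\mathcal U.\tag{A.4}$$
*If $k<n$, then $t=1+O(\tau)$, and in the adaptive case the discrepancy equals $\delta$. If $k=n$, then $t=\tau(\frac32s^Tf_n+O(\tau))$, and $\omega^+$ is independent of $X$ at $\tau=0$.*

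*Proof.* Put $v=v_*+\tau^4\chi$ with unknown $\chi\in\zeta+\mathcal U$, and seek $z_\ell=tv$. Write $\Gamma=\Gamma_\ell$, and let $\chi_{\mathcal Y}$ be the component of $\chi$ in $\mathcal Y$. The recursion for $f_k$ gives
$$\Gamma v=\bigl(f_k+O(\tau),\ \tau^4(\chi_{\mathcal Y}+O(\tau))\bigr).$$
From (A.3), we obtain
$$c^T\Gamma v=\tfrac32\sigma_k\|s\|^2+O(\tau),\qquad \tau^2\Gamma H\Gamma v=g_k+\Lambda\chi+O(\tau),$$
and
$$v^T\Gamma H\Gamma v=\begin{cases}(\frac32\sigma_k-\bar\nu_k)\|s\|^2+O(\tau),&k<n,\\ \tau^{-1}(1+O(\tau)),&k=n.\end{cases}$$
For a parameter $\nu$, the condition $r_\ell\perp v$ reads
$$t\left(\nu\|v\|^2+v^T\Gamma H\Gamma v\right)=c^T\Gamma v.\tag{A.5}$$
We first determine $t$ and $\nu$ as smooth functions of $\chi$ and the other variables.

- If $k<n$ and the parameter is fixed, then $\nu=1$, and (A.5) gives $t=1+O(\tau)$.
- If $k<n$ in the adaptive case, we require (A.2) to vanish. This is the equation
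$$\left(\tfrac32\sigma_k-\bar\nu_k\right)t^2-3\sigma_kt+\tfrac52=O(\tau).$$
At $\tau=0$, it has the root $t=1$, with derivative $-2\bar\nu_k\ne0$. Thus it has a smooth root $t=1+O(\tau)$. Equation (A.5) then gives the admissible value $\nu=\bar\nu_k+O(\tau)$.
- If $k=n$, take $\nu=\mu_{\min}/\mu$. Then (A.5) gives the stated $t$, and (A.2) equals $\frac52\|s\|^2+O(\tau)>0$.

In each case $\tau^2/t=O(\tau)$, so
$$\rho=\tau^2r_\ell/t=g_k+\Lambda\chi+O(\tau).$$
Since $\Lambda$ is positive definite on $\mathcal U$, the implicit function theorem provides a smooth $\chi\in\zeta+\mathcal U$ with $\rho\perp\mathcal U$. Now (A.1) holds, so $tv$ is the projected solution for $\nu$. By monotonicity of the discrepancy, the rule of Section 3.2 selects this $\nu$.

Finally, $y_\ell=t\Gamma v$ has the stated form. For $k=n$ and $\tau=0$, we have $\omega^+=\frac32(s^Tf_n)(f_n,0)$. ∎

Let $\pi$ be the projection onto $\Pi$ along $v_*+\tau^4\chi$. The next state is $(\omega^+,\chi,\mathcal U^+)$. Without compression,
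$$\mathcal U^+=\mathcal U+\operatorname{span}\{\pi\rho\}.$$
At a compression, $\mathcal U$ is first replaced by $\mathcal S=\pi\mathcal T_\ell\subset\mathcal U$, and $\pi\rho$ is omitted under convention (b).

We have $\tau^6\Gamma H\Gamma=\Lambda+O(\tau)$ and $\Lambda v_*=0$. Hence, at $\tau=0$, the space $\mathcal S$ is the dominant $q$-dimensional Ritz space of $\Lambda$ in $\mathcal U$. The update is smooth provided that $\rho\ne0$ and the retained Ritz values are separated from the others. At $\tau=0$, the whole update is independent of $\Xi$, and the update of $(\zeta,\mathcal U)$ is also independent of $\omega$.

For the initial state, (A.3) gives
$$c=\tfrac32v_*+O(\tau^5),\qquad \tau^{2+6j}H^{j+1}c=\tfrac32\Lambda^jg_1+O(\tau).$$
The initial state is therefore within $O(\tau)$ of $\bigl(0,0,\mathcal K_{h-1}(\Lambda,g_1)\bigr)$, where $\mathcal K_0=\{0\}$.

### A.3. The limiting orbit

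If $i$ is the last compression step before $\ell$, define $I_\ell=\{j:i\le j<\ell\}$ under (a) and $I_\ell=\{j:i<j<\ell\}$ under (b). These are the steps whose residuals have been appended since that compression. Their phases are distinct and differ from the phase of $\ell$.

**Lemma A.3.** *Along the orbit for $\tau=0$, every $\rho_\ell$ is nonzero, and the retained Ritz values are separated from the others at every compression. From some step on, the orbit is $n$-periodic, every compression retains $\mathcal S_*$, and*
$$\chi_\ell\in\mathcal S_*,\qquad\rho_\ell=\hat g_\ell,\qquad\mathcal U_\ell=\mathcal S_*\oplus\operatorname{span}\{\hat g_j:j\in I_\ell\}.\tag{A.6}$$

*Proof.* We maintain the property that $\zeta\in\mathcal U$ and that $\mathcal U$ is the sum of its intersections with the blocks. It holds initially. Whenever it holds, (A.4) gives $\chi_\ell\in\mathcal U\cap\mathcal B_\ell$ and $\rho_\ell\in\mathcal B_\ell$. Two situations will occur.

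- If $\mathcal U\cap\mathcal B_\ell=\mathcal K_j(\Lambda,g_\ell)\ne\mathcal B_\ell$, then $\rho_\ell=P(\Lambda)g_\ell$ for a polynomial $P$ of degree at most $j$ with $P(0)=1$. The block has more than $j$ distinct eigenvalues, so $\rho_\ell\ne0$. Appending it produces $\mathcal K_{j+1}(\Lambda,g_\ell)$.
- If $\mathcal U\cap\mathcal B_\ell=\mathcal E_\ell$, then $\chi_\ell=\Lambda^{-1}(\hat g_\ell-g_\ell)\in\mathcal S_*$ and $\rho_\ell=\hat g_\ell$.

Suppose first that $h\ge D_{\min}$. Step 1 completes the block $\mathcal B_1$. The first compression occurs at step $D_{\max}-h+1$, which lies between $2$ and $m+1\le n$. From step 2 through that step, $\chi_\ell=0$ and $\rho_\ell=g_\ell$. The compression retains $\mathcal E_1=\mathcal S_*$. Afterward only the second situation occurs, and (P) shows that every compression retains $\mathcal S_*$.

Suppose next that $h<D_{\min}$, so that convention (a) applies. After $D_{\min}-h$ steps, $\mathcal U\cap\mathcal B_k=\mathcal K_{q_k}(\Lambda,g_k)$ for every $k$. This space contains no eigenvector for the eigenvalue $1$, because a nonzero polynomial of degree less than $q_k$ cannot vanish at the other $q_k$ eigenvalues. All its Ritz values therefore exceed $1$, as do those of $\mathcal E_k$.

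From then on, each appended residual completes its block. At a compression, exactly $m$ blocks are complete, and the block of the current step is not among them. Exactly $q$ Ritz values exceed $1$. The compression thus replaces each complete block by its $\mathcal E_k$ and leaves the other intersections unchanged. In particular, it retains $\chi_\ell$. After two compressions, all $n=2m$ blocks have been completed once, and (A.6) follows.

In both cases, $(\zeta,\mathcal U)$ is eventually periodic. So is $\omega$, which is reset to a constant after every step of phase $n$. ∎

### A.4. Stability

Fix a step of phase 1 in the periodic regime, and let $X_*$ be its limiting state. Let $\Phi$, which depends on $(\tau,\Xi)$, be the map that performs the next $n$ steps. We use local coordinates near $X_*$. The derivative of $\Phi$ has neutral directions, so $\Phi$ is not a contraction. Nevertheless, its successive displacements contract.

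**Lemma A.4.** *There are a neighborhood of $X_*$ and a $\tau_0>0$ such that, for $X$ in this neighborhood and $0<\tau<\tau_0$,*
$$\|\Phi^4(X)-\Phi^3(X)\|\le\tfrac12\|\Phi(X)-X\|.$$

*Proof.* Otherwise there is a sequence of counterexamples with $X\to X_*$, $\tau\to0$, and $\Delta=\|\Phi(X)-X\|>0$. Number the steps starting from $X$ as $1,\dots,4n$. For each smooth quantity $F_\ell$ associated with step $\ell$, pass to a subsequence and define
$$\dot F_\ell=\lim\frac{F_{\ell+n}-F_\ell}{\Delta}.$$
Steps $\ell$ and $\ell+n$ apply the same smooth map with the same parameters. The dotted quantities therefore satisfy the linearization of the $\tau=0$ recursion along (A.6). In particular,
$$\dot\rho_\ell=\Lambda\dot\chi_\ell.\tag{A.7}$$
We show that $\dot X_{3n+1}=0$, which is a contradiction.

Let $G_\ell$ be the orthogonal projector onto $\mathcal U_\ell$. At a compression step $i$, let $P_i$ be the orthogonal projector onto $\mathcal S_i$. In linearized equations, undotted quantities take their limiting values, and $P_*$ denotes the projector onto $\mathcal S_*$. We write $i'=i+m$ and $i''=i+n$ for the next two compression steps.

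*Step 1: Possible displacements.* Let $J=I_{i'}\cup I_{i''}$, read modulo $n$. This set does not depend on $i$. Put
$$\mathcal N=\operatorname{span}\{\hat g_j:j\in J\}.$$
For $\tau>0$, the space $\mathcal U_{i'}+\mathcal U_{i''}$ contains $\mathcal S_i$, $\mathcal S_{i''}$, and $\chi_{i''}-\chi_i$. Since $\mathcal S_{i'}\subset\mathcal U_{i'}$, it is spanned by $\mathcal S_i$ and the vectors $\pi\rho_j$ appended in the two cycles. The limits of these generators are independent by (P), so the space converges to $\mathcal S_*\oplus\mathcal N$. Since also $P_*\dot P_iP_*=0$, we obtain
$$\dot\chi_i\in\mathcal S_*\oplus\mathcal N,\qquad \dot P_i\,\mathcal S_*\subset\mathcal N.\tag{A.8}$$

*Step 2: The retained subspace.* Linearizing $G_{i'}P_i=P_i$ and $G_{i'}P_{i'}=P_{i'}$ gives
$$(I-G_{i'})\dot P_{i'}=\dot G_{i'}P_*=(I-G_{i'})\dot P_i.\tag{A.9}$$
At $\tau=0$, the Ritz condition is $(G_{i'}-P_{i'})\Lambda P_{i'}=0$. Apply its linearization to an eigenvector $u\in\mathcal S_*$ with eigenvalue $\theta$, and take the inner product with $\hat g_j$ for $j\in I_{i'}$. The term containing $\dot G_{i'}$ vanishes because $G_{i'}\dot G_{i'}G_{i'}=0$. By (A.8) and (P), what remains is
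$$(\theta_j-\theta)\,\hat g_j^T\dot P_{i'}u=0.$$
Since $\theta_j<\theta$, we get $G_{i'}\dot P_{i'}P_*=0$. With (A.9), this yields
$$\dot P_{i'}P_*=(I-G_{i'})\dot P_iP_* .$$
The product $(I-G_{i''})(I-G_{i'})$ annihilates $\mathcal N$. Thus $\dot P_iP_*=0$ from the third compression on. Because $\dot P_i$ is symmetric and equals $\dot P_iP_*+P_*\dot P_i$, it follows that $\dot P_i=0$.

*Step 3: The retained solution vector.* Let $i$ be the third or fourth compression step. We first claim that
$$\hat g_{i'}^T\dot\rho_i=0.\tag{A.10}$$
Under (a), $\rho_{i'}$ is exactly orthogonal to both $\rho_i$ and $\rho_{i''}$. Dividing $\rho_{i'}^T(\rho_{i''}-\rho_i)=0$ by $\Delta$ and passing to the limit proves the claim. Under (b), we have $i'\notin J$, and the claim follows from (A.7), (A.8), and (P).

Next let $i<\ell\le i'$. Linearizing $G_\ell P_i=P_i$ gives $\dot G_\ell P_*=0$. The vector $\chi_\ell-\chi_i$ lies in $\mathcal U_\ell$, and its limit lies in $\mathcal S_*$. Linearizing this inclusion therefore gives $\dot\chi_\ell-\dot\chi_i\in\mathcal U_\ell$. By (A.7) and (P),
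$$\hat g_j^T\dot\rho_\ell=\hat g_j^T\dot\rho_i\qquad\text{if } j\notin I_\ell \text{ modulo } n.\tag{A.11}$$

For $j\in I_{i'}$, the residuals $\rho_j$ and $\rho_{i'}$ are orthogonal. Linearizing and using (A.11) and (A.10), we find
$$\hat g_j^T\dot\rho_{i'}=-\hat g_{i'}^T\dot\rho_j=-\hat g_{i'}^T\dot\rho_i=0.$$
Thus one cycle removes the components of $\dot\rho$ along $\hat g_j$ for $j\in I_{i'}$. By (A.11), it preserves the components along the other $\hat g_j$.

Let $i$ now denote the fifth compression step. The two preceding cycles give $\dot\rho_i\perp\mathcal N$. Linearizing $P_i\rho_i=0$ also gives $\dot\rho_i\perp\mathcal S_*$. Hence $\dot\chi_i^T\Lambda\dot\chi_i=0$ by (A.7) and (A.8). Since $\dot\chi_i\in\mathcal Y$, we conclude that $\dot\chi_i=0$ and $\dot\rho_i=0$.

*Step 4: The full state.* Immediately after the fifth compression, the variations of $\zeta$ and $\mathcal U$ vanish. They remain zero because their limiting recursion does not involve $\omega$. This compression occurs before step $3n$, and $\dot\omega_{3n+1}=0$ by Lemma A.2. Therefore $\dot X_{3n+1}=0$. ∎

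### A.5. Completion of the proof

By Lemmas A.2 and A.3, the method reaches a state $X$ within $O(\tau)$ of $X_*$ after a fixed number of steps. In particular, $\|\Phi(X)-X\|=O(\tau)$. Let $K_0$ be a local Lipschitz constant of $\Phi$, uniform in the parameters. As long as the orbit remains in the neighborhood of Lemma A.4, the sum of its displacements is at most
$$2(1+K_0+K_0^2)\,\|\Phi(X)-X\|=O(\tau).$$
For small $\tau$, induction shows that it never leaves this neighborhood, and that $\Phi^j(X)$ converges. Hence no breakdown occurs, the iterates approach an $n$-periodic orbit, and uniformly in $\ell$,
$$y_\ell=(f_{\ell\bmod n},0)+O(\tau).\tag{A.12}$$
The vectors $f_0,\dots,f_{n-1}$ are distinct, so the minimal period is $n$.

The vectors $\rho_\ell$ are bounded away from zero. By Lemma A.2 and (A.1), it follows that $\|Hy_\ell-c\|\ge c_0/\tau$ for a constant $c_0>0$. In contrast, a stationary point satisfies $Hy-c=-\nu\,y/d(y)^2$ for an admissible $\nu$, and thus
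$$\|Hy-c\|\le(\mu_{\max}/\mu)\,\|y\|.\tag{A.13}$$
For small $\tau$, no point of the periodic orbit satisfies (A.13). This proves property 1.

Put $v_0=(s,-\tau^4\Lambda^{-1}Cs)$. Since $a_1^Ts=0$, we have $H_\tau v_0=(H_0s+\tau^2s,0)$, so $Hv_0$ is bounded as $\tau\to0$. For a stationary point, (A.13) gives
$$\tfrac32\|s\|^2+O(\tau)=c^Tv_0=(Hv_0)^Ty-v_0^T(Hy-c)\le c_1\|y\|,$$
with $c_1$ independent of $\tau$. Stationary points are therefore bounded away from zero, whereas $y_{jn}=O(\tau)$ by (A.12). This proves property 2. Property 3 is part of Lemma A.2.

Finally, $\tau^6\Gamma_\ell H\Gamma_\ell=\Lambda+O(\tau)$, and $\Lambda$ has at most $L$ distinct positive eigenvalues. The $N-n$ largest eigenvalues of $\Gamma_\ell H\Gamma_\ell+\nu_\ell I$ thus form at most $L$ clusters of relative width $O(\tau)$. The leading $n\times n$ block of $\Gamma_\ell H\Gamma_\ell$ is within $O(\tau^2)$ of a matrix of rank at most three. By the Courant–Fischer theorem, at least $n-3$ eigenvalues of $\Gamma_\ell H\Gamma_\ell+\nu_\ell I$ equal $\nu_\ell+O(\tau^2)$. At most three eigenvalues remain, which proves property 4. ∎

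## Appendix B. Proof of Theorem 5.1

We use $E^2=E$, $EZ=0$, $\Psi E=\Psi$, and $E\Psi_\ell^\dagger\Psi_\ell=E$. For $\ell\ge1$, these identities imply
$$x_\ell=x_{\ker}+E\Psi_{\ell+1}^\dagger\hat z_\ell,\qquad\|\Psi_{\ell+1}x_{\ell+1}\|\le\|z_{\ell+1}\|.$$

*Descent.* Put $\Delta_\ell=\|z_{\ell+1}-\hat z_\ell\|$ and
$$Q(z)=\mu_{\ell+1}^{-1}\|\bar A_{\ell+1}z-\bar b\|^2+\|z\|^2 .$$
We have $\mathcal J(x_{\ell+1})=\mathcal J_{\mu_{\ell+1}}(x_{\ell+1})$ and $\mathcal J(x_\ell)\ge\mathcal J_{\mu_{\ell+1}}(x_\ell)$. Since $z_{\ell+1}$ minimizes $Q$ on a subspace containing $\hat z_\ell$, inequality (2.1) gives
$$\mathcal J(x_{\ell+1})-\mathcal J(x_\ell)\le Q(z_{\ell+1})-Q(\hat z_\ell)\le-\Delta_\ell^2.\tag{B.1}$$
The functional $\mathcal J$ is coercive. Hence the iterates are bounded and $\Delta_\ell\to0$.

*Stationarity.* Below, $C$ denotes constants independent of $\ell\ge2$. The weights stay in a compact subset of $(0,\infty)$, and the matrices $\Psi_\ell$ have constant rank. Thus $\|x_{\ell+1}-x_\ell\|\le C\Delta_\ell$, and $\Psi_{\ell+1}$, $\bar A_{\ell+1}$, and $\hat z_\ell$ are Lipschitz functions of $x_\ell$. In particular,
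$$\|\hat z_\ell-z_\ell\|\le\|\hat z_\ell-\hat z_{\ell-1}\|+\Delta_{\ell-1}\le C\Delta_{\ell-1}.$$
It follows from (3.1) that
$$\|r_{\ell+1}-r_\ell-(\mu_{\ell+1}-\mu_\ell)z_\ell\|\le C(\Delta_{\ell-1}+\Delta_\ell).$$

Call $\ell$ *good* if $r_\ell\in\mathcal V_{\ell+1}$. For such $\ell$, the vector $r_\ell$ is orthogonal to both $r_{\ell+1}$ and $z_\ell$. The last estimate then gives $\|r_\ell\|\le C(\Delta_{\ell-1}+\Delta_\ell)$.

Next, $\bar A_\ell\Psi_\ell=(I-AZ(AZ)^\dagger)A$, and $Ax_\ell-b$ is orthogonal to the range of $AZ$. Hence $\Psi_\ell^Tr_\ell=A^T(Ax_\ell-b)+\mu_\ell\Psi_\ell^Tz_\ell$, and
$$\tfrac12\nabla\mathcal J_{\mu_\ell}(x_\ell)=\mu_\ell^{-1}\Psi_\ell^Tr_\ell+\Psi_{\ell+1}^T\hat z_\ell-\Psi_\ell^Tz_\ell .$$
For good $\ell$, we obtain
$$\|\nabla\mathcal J_{\mu_\ell}(x_\ell)\|\le C(\Delta_{\ell-1}+\Delta_\ell).\tag{B.2}$$
Since $x_{\ell+1}-x_\ell\to0$, every accumulation point is a limit along good indices. Passing to a subsequence on which $\mu_\ell$ converges shows that it is stationary.

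*Rate.* If $\phi''>0$, the functions $\mathcal J_\mu$ are uniformly strongly convex on a ball containing the iterates and the minimizer $x_*$. Put $e_\ell=\mathcal J(x_\ell)-\mathcal J(x_*)$. For good $\ell$, (B.1) and (B.2) give
$$e_{\ell+1}\le e_\ell\le\mathcal J_{\mu_\ell}(x_\ell)-\mathcal J_{\mu_\ell}(x_*)\le C\|\nabla\mathcal J_{\mu_\ell}(x_\ell)\|^2\le C'(e_{\ell-1}-e_{\ell+1}).$$
Thus $e_{\ell+1}\le\frac{C'}{1+C'}e_{\ell-1}$ for at least one of any two consecutive indices, and $e_\ell$ decays geometrically. Finally, $\|x_{\ell+1}-x_\ell\|\le C\sqrt{e_\ell}$, so $x_\ell\to x_*$ R-linearly. ∎

## References

[1] A. Buccini and L. Reichel, *Limited memory restarted $\ell_p$-$\ell_q$ minimization methods using generalized Krylov subspaces*, Adv. Comput. Math., 49 (2023), 26.

[2] D. Calvetti, F. Pitolli, E. Somersalo, and B. Vantaggi, *Bayes meets Krylov: Statistically inspired preconditioners for CGLS*, SIAM Rev., 60 (2018), pp. 429–461.

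[3] D. Calvetti, M. Pragliola, E. Somersalo, and A. Strang, *Sparse reconstructions from few noisy data: Analysis of hierarchical Bayesian models with generalized gamma hyperpriors*, Inverse Problems, 36 (2020), 025010.

[4] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, *A majorize-minimize subspace approach for $\ell_2$-$\ell_0$ image regularization*, SIAM J. Imaging Sci., 6 (2013), pp. 563–591.

[5] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[6] P. C. Hansen, *Oblique projections and standard-form transformations for discrete inverse problems*, Numer. Linear Algebra Appl., 20 (2013), pp. 250–258.

[7] G. Huang, A. Lanza, S. Morigi, L. Reichel, and F. Sgallari, *Majorization–minimization generalized Krylov subspace methods for $\ell_p$-$\ell_q$ optimization applied to image restoration*, BIT, 57 (2017), pp. 351–378.

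[8] J. Lampe, L. Reichel, and H. Voss, *Large-scale Tikhonov regularization via reduction by orthogonal projection*, Linear Algebra Appl., 436 (2012), pp. 2845–2865.

[9] A. Lanza, S. Morigi, L. Reichel, and F. Sgallari, *A generalized Krylov subspace method for $\ell_p$-$\ell_q$ minimization*, SIAM J. Sci. Comput., 37 (2015), pp. S30–S50.

[10] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[11] J. Lindbloom, M. Pasha, J. Glaubitz, and Y. Marzouk, *Priorconditioned sparsity-promoting projection methods for deterministic and Bayesian linear inverse problems*, arXiv:2505.01827, 2025.

[12] L. Onisk and M. Sabaté Landman, *Iterative refinement and flexible iteratively reweighed solvers for linear inverse problems with sparse solutions*, arXiv:2502.02303, 2025.

[13] M. Pasha, E. de Sturler, and M. E. Kilmer, *Recycling MMGKS for large-scale dynamic and streaming data*, arXiv:2309.15759, 2023.

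[14] M. Pasha, E. de Sturler, and M. E. Kilmer, *A provably convergent MM-GKS variant for large-scale inverse problems*, arXiv:2609.17229, 2026.

[15] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math. 1066, Springer, 1984, pp. 122–141.
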